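\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sphere}{\textsc{Sphere}}
\DeclareMathOperator{\tr}{tr}

\title{Exponential First Hitting Time\\despite Stochastic Convergence in\\
Particle Swarm Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that unmodified particle swarm optimisation (PSO), with its standard
parameters and uniformly random initial positions and velocities, needs
$e^{\Omega(n)}$ evaluations to optimise the $n$-dimensional \sphere{} function.
This holds for every swarm size, with probability $1-e^{-\Omega(n)}$, and
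without any stagnation assumption. For $n\le N\le e^{cn}$, the first $N$
evaluations improve the best initial value, which is of order $n$, by only
$O(\log N)$. A swarm of fixed size is therefore beaten by pure random search.
Within the mean square convergence region, this behaviour occurs whenever the
inertia factor $\omega$ and the acceleration coefficient $\varphi$ satisfy
$\varphi>3(1-\omega^2)/(2-\omega)$. The curve is sharp: almost everywhere below
it, the swarm gains a constant factor in a constant number of iterations. The
exponential bound extends to rotated ellipsoids of bounded condition number
and, for the standard parameters, to every fixed undirected neighbourhood
topology.
\end{abstract}

\section{Introduction}

Particle Swarm Optimisation (PSO) \cite{KE} searches $\R^n$ with a swarm of $m$
particles. Each particle keeps a fraction $\omega$ of its velocity. It is also
pulled, with random strengths bounded by $\varphi_1$ and $\varphi_2$, towards
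its own best point $P$ and towards the best point $G$ of the swarm.

Theoretical advice on these parameters comes mostly from stability analysis.
One holds $P$ and $G$ fixed and asks whether a particle's trajectory settles.
This was done first for a deterministic model \cite{CK,Trelea}, then for the
mean and variance of the stochastic one \cite{JLY,Poli}, and later under weaker
assumptions on $P$ and $G$ \cite{CE}. For $\varphi_1=\varphi_2=\varphi$ and
$0\le\omega<1$, the resulting \emph{convergence region} is
\begin{equation}\label{eq:region}
  0<\varphi<\frac{12(1-\omega^2)}{7-5\omega}.
\end{equation}
It contains the \emph{standard parameters} $\omega=0.7298$, $\varphi=1.49618$
\cite{CK,ES}.

Lehre and Witt \cite{LW} argued that an optimiser should instead be judged by
its first hitting time (FHT), the number of evaluations it needs to come within
$\epsilon$ of the optimal value. They set two goals: the expected FHT should be
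finite, and it should be polynomial in $n$ and $1/\epsilon$. On the
one-dimensional \sphere{}, they showed that the first goal fails for one
particle, and for two particles with parameters such as $\omega=0.07$,
$\varphi_2=1.5$. Their proofs use particular starting configurations.

Schmitt and Wanka \cite{SW} showed that, for suitable parameters, a
one-dimensional swarm almost surely finds a local optimum. In higher dimensions
their guarantee is for a modified algorithm. Ra{\ss}, Schmitt and Wanka
\cite{RSW} studied stagnation of the unmodified PSO with standard parameters,
in a model whose assumptions they support by experiments. Mean-field analyses
give convergence guarantees for regularised variants \cite{HQR,BHK}. Runtime
lower bounds are known for PSO in discrete spaces \cite{MRSW}.

These results leave the second goal open in its most basic instance. Does the
ordinary PSO, with the usual parameters and a random start, optimise \sphere{}
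in time polynomial in $n$? The $(1+1)$ evolution strategy \cite{Jag} and the
one-particle Guaranteed Convergence PSO \cite{Witt} need only
$O(n\log(1/\epsilon))$ evaluations to reduce the distance to the optimum by a
factor $\epsilon$.

We show that the answer is no, whatever the swarm size. Suppose that
\eqref{eq:region} holds together with
\begin{equation}\label{eq:curve}
  \varphi>\varphi^*(\omega):=\frac{3(1-\omega^2)}{2-\omega}.
\end{equation}
Then, with the initialisation of \cite{LW}, the swarm needs exponentially many
evaluations even to improve on a typical random point by one per cent. For the
standard inertia factor, \eqref{eq:region} and \eqref{eq:curve} describe the
interval $1.104<\varphi<1.673$. To our knowledge, this is the first
superpolynomial lower bound for the standard continuous PSO on a convex
function.

The curve \eqref{eq:curve} marks a balance between two effects. A particle with
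fixed attractors samples around their midpoint. On \sphere{}, the midpoint is
better than the average of their values by $\|P-G\|^2/4$. The variance of the
samples costs another multiple of $\|P-G\|^2$, and above the curve the cost
exceeds the gain. The idea that a large variance harms PSO in high dimensions
is not ours. Helwig and Wanka \cite{HW} proved that particles leave the initial
box in the first iteration with overwhelming probability. Oldewage, Engelbrecht
and Cleghorn \cite{OEC} related persistent roaming to the variance of the
movement.

To obtain a runtime bound, stagnation has to be proved rather than assumed, and
over an exponentially long period. The main obstacle is the global best
particle. Its variance tends to zero, so the balance above does not stop it
from moving $G$. In Section~\ref{sec:one} we show that in $N$ steps it gains no
more than the optimisation of $O(\log N)$ coordinates would. The proof uses a
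union bound over the outcomes of comparisons, a device known from general lower
bounds for comparison-based algorithms \cite{TG}. In Section~\ref{sec:stag} we
show that no other particle updates its best point, and derive the lower bound.
Section~\ref{sec:threshold} establishes the threshold \eqref{eq:curve}, and
Section~\ref{sec:topo} treats other neighbourhood topologies.

\section{Preliminaries}\label{sec:prelim}

We minimise a function $f:\R^n\to\R$. The symbol $\odot$ denotes the
coordinatewise product, and $\log$ the natural logarithm.

\medskip\noindent\textbf{Algorithm 1 (Basic PSO).}
For each particle $i\in[m]$, draw $X^{(i)}_0$ uniformly from
$[-\alpha,\alpha]^n$ and $V^{(i)}_0$ uniformly from $[-\beta,\beta]^n$, and set
$P^{(i)}_0=X^{(i)}_0$. For $t=0,1,\dots$, let $G_t$ be the best of
$P^{(1)}_t,\dots,P^{(m)}_t$, and set
\begin{align*}
 V^{(i)}_{t+1}&=\omega V^{(i)}_t+\varphi_1R^{(i)}_t\odot(P^{(i)}_t-X^{(i)}_t)
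   +\varphi_2S^{(i)}_t\odot(G_t-X^{(i)}_t),\\
 X^{(i)}_{t+1}&=X^{(i)}_t+V^{(i)}_{t+1}.
\end{align*}
If $f(X^{(i)}_{t+1})<f(P^{(i)}_t)$, particle $i$ \emph{updates} and
$P^{(i)}_{t+1}=X^{(i)}_{t+1}$. Otherwise $P^{(i)}_{t+1}=P^{(i)}_t$. The vectors
$R^{(i)}_t,S^{(i)}_t$ are uniform on $[0,1]^n$, and all draws are independent.
\medskip

Here $\alpha>0$ and $\beta\ge0$; the choice in \cite{LW} is $\beta=\alpha$. We
write $\sigma^2=\alpha^2/3$ for the variance of an initial coordinate. The FHT
is the number of evaluations until a point $x$ with $f(x)-\min f<\epsilon$ is
evaluated.

For $\kappa\ge1$, let $\cQ_n$ be the class of functions
\[
 f(x)=(x-x^*)^{T}H(x-x^*),
\]
where $H$ is symmetric with eigenvalues in $[1,\kappa]$ and
$\|Hx^*\|_\infty\le\kappa$. It contains $\sphere(x)=\|x\|^2$, its translates by
vectors with entries bounded by $\kappa$, and all rotated ellipsoids with such
eigenvalues that are centred at the origin. For $f\in\cQ_n$,
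\begin{equation}\label{eq:convex}
 f(x+z)\ge f(x)+\langle\nabla f(x),z\rangle+\|z\|^2 .
\end{equation}
Throughout, $f\in\cQ_n$. Positive constants $c,C$ may change from line to line.
They may depend on $\omega,\varphi_1,\varphi_2,\alpha,\beta,\kappa$ and on
further quantities declared fixed, but never on $n$, $m$, $f$ or time.

Put $X_{-1}=X_0-V_0$. A particle then obeys the linear recurrence
\begin{equation}\label{eq:rec}
 X_{t+1}=A_t\odot X_t-\omega X_{t-1}+\varphi_1R_t\odot P_t+\varphi_2S_t\odot G_t,
\end{equation}
where $A_{t,j}=1+\omega-\varphi_1R_{t,j}-\varphi_2S_{t,j}$. Define
\[
 r=1-\frac{\varphi_1+\varphi_2}{2(1+\omega)},\quad a=(1+\omega)r,\quad
 \nu=\frac{\varphi_1^2+\varphi_2^2}{12},\quad \nu_*=(1-\omega^2)(1-r^2).
\]
Thus $A_{t,j}$ has mean $a$ and variance $\nu$. \emph{We assume throughout that
the parameters lie in the convergence region}, that is,
\[
 \varphi_1,\varphi_2\ge0,\qquad 0\le\omega<1,\qquad \nu<\nu_* .
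\]
This implies $|r|<1$. It is the region of Jiang et al.\ \cite{JLY}, whose
quantity $f(1)$ equals $(1+\omega)(\nu_*-\nu)$. For $\varphi_1=\varphi_2$ it is
\eqref{eq:region}.

Consider one coordinate with both attractors at $0$. One step of \eqref{eq:rec}
maps the second moment matrix $\Sigma$ of $(X_t,X_{t-1})$ to
\[
 \cL\Sigma=M\Sigma M^T+\nu\,\Sigma_{11}E,\qquad
 M=\begin{pmatrix}a&-\omega\\1&0\end{pmatrix},\quad
 E=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
The map $\cL$ preserves the positive semidefinite order $\preceq$. Direct
multiplication gives
\begin{equation}\label{eq:gamma}
 \cL\Gamma=\Gamma-(\nu_*-\nu)E,\qquad\text{where }
 \Gamma=\begin{pmatrix}1&r\\r&1\end{pmatrix}.
\end{equation}
The next lemma is the classical stability result in the form that we need.

\begin{lemma}\label{lem:stable}
There is $\rho\in(0,1)$ such that $\|\cL^t\Sigma\|\le C\rho^{2t}\|\Sigma\|$ for
all symmetric $\Sigma$. Moreover, $\sum_{t\ge0}\cL^tE=\Gamma/(\nu_*-\nu)$. If
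$X_0,X_{-1}$ and all $P_s,G_s$ in \eqref{eq:rec} are deterministic, then
\[
 \big(\E\|X_t\|^2\big)^{1/2}\le C\rho^t\big(\|X_0\|+\|X_{-1}\|\big)
 +C\sum_{s<t}\rho^{t-1-s}\big(\|P_s\|+\|G_s\|\big).
\]
\end{lemma}

\begin{proof}
We have $\cL^2\Gamma=\Gamma-(\nu_*-\nu)(E+\cL E)$, and $E+\cL E$ is positive
definite. Hence $\cL^2\Gamma\preceq\rho^4\Gamma$ for some $\rho\in(0,1)$. Every
symmetric $\Sigma$ lies between $\pm C\|\Sigma\|\Gamma$, which gives the first
claim. The second follows by applying $\cL^t$ to \eqref{eq:gamma} and summing.

By linearity, $X_t$ is a sum of solutions of the homogeneous recurrence. One of
them starts from $(X_0,X_{-1})$. For each $s<t$, another starts at time $s+1$
from $(\varphi_1R_s\odot P_s+\varphi_2S_s\odot G_s,\,0)$, a state that is
independent of the later factors. Apply the first claim to each solution and
use the triangle inequality in $L^2$.
\end{proof}

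If $Z$ has i.i.d.\ centred coordinates of variance $v$, then $\E f(Z)$ equals
\[
 \bar f(v):=f(0)+v\tr H .
\]
Note that $0\le f(0)\le\kappa^2n$ and $n\le\tr H\le\kappa n$. For $g\in\R^n$,
let $\|g\|_{(k)}$ be the largest Euclidean norm of a restriction of $g$ to at
most $k$ coordinates.

We use Hoeffding's inequality and the Hanson--Wright inequality \cite{RV}. The
latter states that if $Z$ has independent centred coordinates bounded by $K$,
then
\[
 \Pr\big[|Z^THZ-\E Z^THZ|>u\big]\le
 2\exp\Big(-c_0\min\Big\{\frac{u^2}{K^4\|H\|_F^2},\frac{u}{K^2\|H\|}\Big\}\Big)
\]
for all $u>0$, with an absolute constant $c_0>0$.

\begin{lemma}\label{lem:conc}
Fix $K,\eta>0$. Let $Z$ have i.i.d.\ centred coordinates of variance $v$,
bounded by $K$. Then
\begin{enumerate}
\item[(a)] $\Pr[|f(Z)-\bar f(v)|>\eta n]\le4e^{-cn}$;
\item[(b)] $\Pr[\|\nabla f(Z)\|_{(k)}^2>Ck\log(en/k)]\le e^{-k}$ for $1\le k\le n$.
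\end{enumerate}
\end{lemma}

\begin{proof}
Write $f(Z)-f(0)=Z^THZ-2\langle Hx^*,Z\rangle$. Part (a) follows from the two
inequalities, since $\|H\|_F^2\le\kappa^2n$ and $\|Hx^*\|^2\le\kappa^2n$.

For (b), we have $\nabla f(Z)=2HZ-2Hx^*$ and $\|Hx^*\|_{(k)}\le\kappa\sqrt k$.
There are at most $(en/k)^k$ sets of $k$ coordinates. For each, take a
$\frac12$-net of at most $5^k$ unit vectors supported on it. Then
$\|HZ\|_{(k)}\le2\max_u\langle Hu,Z\rangle$, where $u$ ranges over these nets.
By Hoeffding's inequality,
$\Pr[\langle Hu,Z\rangle>\lambda]\le\exp(-\lambda^2/(2\kappa^2K^2))$. Take
$\lambda^2=2\kappa^2K^2k(1+\log(5en/k))$ and use a union bound.
\end{proof}

\section{One Particle}\label{sec:one}

We begin with $m=1$, so that $G_t=P_t$. This case also describes the global
best particle of a larger swarm, for as long as no other particle overtakes it.

\begin{theorem}\label{thm:one}
Let $m=1$ and $n\ge2$, and let $k\ge\log n$ be an integer. With probability at
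least $1-2e^{-k}$, for all $t\le e^k$,
\[
 f(X_t)\ge f(X_0)+\tfrac12\|X_t-X_0\|^2-C\big(1+\|\nabla f(X_0)\|_{(k)}^2\big).
\]
\end{theorem}

On \sphere{}, setting the $k$ largest coordinates of $X_0$ to zero gains
$\|\nabla f(X_0)\|_{(k)}^2/4$. The theorem says that $e^k$ steps achieve no
more, up to a constant factor.

For the proof, we first prescribe the update times in advance, which makes the
coordinates independent. Lemma~\ref{lem:velocity} shows that the velocity then
decays exponentially, however the times are chosen. Lemma~\ref{lem:active}
shows that choosing the times adaptively keeps only a few coordinates moving. A
symmetry argument deals with the first $O(\log n)$ steps.

\begin{lemma}\label{lem:velocity}
Consider one coordinate with $X_0=0$, $V_0=1$ and both attractors fixed at $0$.
There is $\theta\in(0,1)$ such that $\mu_t:=\E V_t^2\le\theta^t$ for all $t\ge1$.
\end{lemma}

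\begin{proof}
By Lemma~\ref{lem:stable}, $\mu_t\le C\rho^{2t}$. It therefore suffices to show
that $\mu_t<1$ for every $t\ge1$. We have $\mu_1=\omega^2$, so let $t\ge2$.

For a quadratic form $q(y,z)$, write $\langle q,\Sigma\rangle$ for its mean when
$(y,z)$ has second moment matrix $\Sigma$. Then
$\mu_t=\omega^2\langle(y-z)^2,\cL^{t-1}E\rangle$. Let $\cL_*$ be $\cL$ with
$\nu$ replaced by $\nu_*$. Then $\cL^{t-1}E\preceq\cL_*^{t-1}E$ and
$\cL_*\Gamma=\Gamma$. Also $(1-r^2)E=\Gamma-\Sigma'$, where $\Sigma'$ is the
second moment matrix of the constant vector $(r,1)$. Hence
\begin{equation}\label{eq:mu}
 \mu_t\le\frac{2\omega^2}{1+r}
 -\frac{\omega^2}{1-r^2}\big\langle(y-z)^2,\cL_*^{t-1}\Sigma'\big\rangle .
\end{equation}
If $2\omega^2<1+r$, we are done. This case includes the standard parameters.

Now assume $2\omega^2\ge1+r$, so that $r<\omega$. Since
$\nu\ge(1+\omega)^2(1-r)^2/6$, the condition $\nu<\nu_*$ gives
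$r>(7\omega-5)/(7-5\omega)$. This has two consequences:
\begin{equation}\label{eq:cons}
 0<\frac{\omega-r}{1-\omega r}<\frac57,\qquad
 0\le\frac{2\omega^2}{1+r}-1<\frac{1-\omega}{1+\omega}\,p_1,
\end{equation}
where $p_1=5\omega^2-2\omega-1$. In particular $p_1>0$, and so $\omega>1/2$.
The identity $(1-\omega r)^2-(\omega-r)^2=\nu_*$ and the first part of
\eqref{eq:cons} give $(1-\omega r)^2/\nu_*<49/24$.

Put $u=(a-1)y-\omega z$ and define
\begin{align*}
 F&=u^2+\nu_*y^2,\\
 Q&=y^2-2\omega ryz+\omega^2z^2=\big(u+(1-\omega r)y\big)^2+(1-r^2)y^2 .
\end{align*}
Expanding shows that $\langle(y-z)^2,\cL_*\Sigma\rangle=\langle F,\Sigma\rangle$
and $\langle Q,\cL_*\Sigma\rangle=\langle Q,\Sigma\rangle$. By the
Cauchy--Schwarz inequality,
\[
 Q\le\Big(1+\frac{49}{24}+\frac1{1-\omega^2}\Big)F=\frac{p_2}{1-\omega^2}F,
 \qquad p_2=\frac{97-73\omega^2}{24}.
\]
Moreover, $Q(r,1)=\omega^2(1-r^2)+r^2(1-\omega)^2$. Therefore
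\[
 \big\langle(y-z)^2,\cL_*^{t-1}\Sigma'\big\rangle
 =\big\langle F,\cL_*^{t-2}\Sigma'\big\rangle
 \ge\frac{1-\omega^2}{p_2}\,\omega^2(1-r^2).
\]
Inserting this and \eqref{eq:cons} into \eqref{eq:mu} yields
\[
 \mu_t-1<\frac{1-\omega}{(1+\omega)p_2}\big(p_1p_2-\omega^4(1+\omega)^2\big).
\]
Finally,
$\sqrt{p_1p_2}\le\frac12(\frac53p_1+\frac35p_2)=(781\omega^2-400\omega+91)/240$.
This is less than $\omega^2(1+\omega)$, because $240$ times the difference equals
\[
 \big(\omega-\tfrac12\big)\big(240\omega^2-421\omega+\tfrac{379}2\big)+\tfrac{15}4,
\]
and the quadratic factor has negative discriminant. Hence $\mu_t<1$.
\end{proof}

A \emph{pattern} is a sequence $\pi\in\{0,1\}^{\mathbb N}$. Let $(X^\pi,V^\pi)$
be the one-particle process that uses the same initial values and random
numbers as the true run, but updates at time $t\ge1$ if and only if $\pi_t=1$.
The true run coincides with this process for its own, random, pattern.

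The vectors $V^\pi_t$ and $Z^\pi_t:=X^\pi_t-X_0$ depend on $\pi$ only through
$\pi_1,\dots,\pi_{t-1}$, and they do not depend on $X_0$. For fixed $\pi$ their
coordinates are independent. They are also symmetric, being linear in $V_0$.

The updates before time $t$ cut $[0,t]$ into intervals. At the start of each
interval, the position and both attractors coincide. So $V^\pi_{t,j}$ is
$V_{0,j}$ times a product of independent factors, one for each interval, that
are distributed as in Lemma~\ref{lem:velocity}. Consequently,
\begin{equation}\label{eq:pattern}
 \E\big(V^\pi_{t,j}\big)^2\le\beta^2\theta^t\qquad\text{for every fixed }\pi .
\end{equation}

\begin{lemma}\label{lem:active}
Let $m=1$ and $n\ge2$. There is an integer $1\le t_1\le C\log n$ such that, for
every integer $k\ge1$, the following holds with probability at least
$1-e^{-k}$. There is a set $I$ of at most $Ck$ coordinates with
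$|X_{t,j}-X_{t_1,j}|\le1/n$ for all $j\notin I$ and $t_1\le t\le e^k$.
\end{lemma}

\begin{proof}
Let $\gamma=\frac14\log(1/\theta)$. Choose $t_1=\lceil C\log n\rceil$ so large that
\[
 \sum_{t>t_1}\theta^{t/4}\le\frac1n
 \qquad\text{and}\qquad
 n\beta^2\sum_{t>L}\theta^{t/2}\le e^{-\gamma L}\quad\text{for all }L\ge t_1 .
\]
For $L\in\{t_1,2t_1,4t_1,\dots\}$, call $j$ \emph{$L$-active under $\pi$} if
$|V^\pi_{t,j}|>\theta^{t/4}$ for some $t\in(L,2L]$. For fixed $\pi$, these
events are independent over $j$. By \eqref{eq:pattern} and Markov's inequality,
each has probability at most $e^{-\gamma L}/n$. Only the first $2L$ entries of
$\pi$ matter. Hence the probability that some pattern has at least
$n_L:=\lceil(3+k/L)/\gamma\rceil$ such coordinates is at most
\[
 4^L\binom n{n_L}\Big(\frac{e^{-\gamma L}}n\Big)^{n_L}\le e^{-L-k}.
\]
The sum of these bounds over $L$ is less than $e^{-k}$.

Suppose that none of these events occurs. Let $I$ consist of the coordinates
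that are $L$-active under the true pattern for some $L<e^k$. There are at most
$3k$ such values of $L$, and $\sum_L1/L\le2$. Thus $|I|\le11k/\gamma$. Between
times $t_1$ and $e^k$, every other coordinate moves by at most
$\sum_{t>t_1}\theta^{t/4}\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Condition on $X_0$, and write $g=\nabla f(X_0)$ and $Z_t=X_t-X_0$. By
\eqref{eq:convex}, it suffices to prove
\begin{equation}\label{eq:goal}
 \sum_{j=1}^n\big(g_jZ_{t,j}+\tfrac12Z_{t,j}^2\big)\ge-C\big(1+\|g\|_{(k)}^2\big).
\end{equation}
The $j$th term is at least $-g_j^2/2$, so we may assume that $k<n$ and
$g\ne0$. Let $J$ consist of $k$ coordinates with the largest $|g_j|$, and put
$h^2=\|g\|_{(k)}^2/k$. Then $|g_j|\le h$ for $j\notin J$.

For $j\notin J$, let $y_j(z)=\min\{g_jz+z^2/4,\;8h^2\}$. We claim that
\[
 \tfrac12\big(e^{-y_j(z)/(2h^2)}+e^{-y_j(-z)/(2h^2)}\big)\le1
 \qquad\text{for all }z .
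\]
If $|z|\ge4h$, then $y_j(\pm z)\ge0$. Otherwise the cap $8h^2$ has no effect,
and the left side equals $\cosh(g_jz/(2h^2))\,e^{-z^2/(8h^2)}$. This is at most
$1$, since $\cosh u\le e^{u^2/2}$.

For fixed $\pi$ and $t$, the $Z^\pi_{t,j}$ are independent and symmetric. The
claim and Markov's inequality give
\[
 \Pr\Big[\sum_{j\notin J}y_j(Z^\pi_{t,j})<-2h^2(k+t_1)\Big]\le e^{-k-t_1}.
\]
There are fewer than $2^{t_1}$ choices of $1\le t\le t_1$ and
$\pi_1,\dots,\pi_{t-1}$. So, with probability at least $1-e^{-k}$, the true run
satisfies $\sum_{j\notin J}y_j(Z_{t,j})\ge-2h^2(k+t_1)$ for all $t\le t_1$.

Assume this, and let $I$ be as in Lemma~\ref{lem:active}. Fix $t\le e^k$ and put
$t'=\min\{t,t_1\}$. For $j\notin I\cup J$, the inequality
$(z+d)^2\ge z^2/2-d^2$ gives
\[
 g_jZ_{t,j}+\tfrac12Z_{t,j}^2\ge y_j(Z_{t',j})-h/n-1/n^2 .
\]
Since $y_j\le8h^2$, these coordinates contribute at least
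$-2h^2(k+t_1)-8h^2|I|-h-1$ to the left side of \eqref{eq:goal}. The coordinates
in $I\cup J$ contribute at least $-h^2(k+|I|)/2$. As $|I|\le Ck$ and
$t_1\le C\log n\le Ck$, this proves \eqref{eq:goal}.
\end{proof}

\section{Stagnation of the Swarm}\label{sec:stag}

Consider one coordinate of a particle that is initialised as in Algorithm~1.
Fix its attractors at $P=X_0$ and at an independent point $G$ that is uniform
on $[-\alpha,\alpha]$. Define
\[
 v_t=\E X_t^2/\sigma^2 .
\]
These numbers depend only on $\omega,\varphi_1,\varphi_2$ and $\beta/\alpha$.
Our main result applies when the particle is always more spread out than it was
at the start.

\begin{theorem}\label{thm:main}
Suppose that $\inf_{t\ge1}v_t>1$. There are $c,C>0$ such that the following
holds for all sufficiently large $n$, all $f\in\cQ_n$, and all integers $m,N$
with $\max\{m,n\}\le N\le e^{cn}$. With probability at least $1-1/N$,
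\begin{enumerate}
\item[(a)] no particle other than the initially best one updates during the
first $N$ iterations, and
\item[(b)] $f(G_N)\ge f(G_0)-C\log N\cdot\log(n/\log N)$.
\end{enumerate}
If $H$ is diagonal, as it is for \sphere{}, then (b) improves to
\[
 f(G_N)\ge f(G_0)-C\log N .
\]
\end{theorem}

\begin{corollary}\label{cor:fht}
Suppose that $\inf_{t\ge1}v_t>1$, and fix $\eta\in(0,1)$. There is $c>0$ such
that the following holds for all sufficiently large $n$, all $f\in\cQ_n$ and
\emph{every} swarm size. With probability at least $1-e^{-cn}$, each of the
first $e^{cn}$ evaluated points $x$ satisfies
\[
 f(x)\ge(1-\eta)\,\E f(X_0^{(1)})\ge(1-\eta)\sigma^2n .
\]
In particular, the expected FHT is $e^{\Omega(n)}$ for every
$\epsilon\le(1-\eta)\sigma^2n$.
\end{corollary}

Theorem~\ref{thm:threshold} below shows that the hypothesis holds for the
standard parameters with $\beta=\alpha$.

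For a comparison with pure random search, take \sphere{}, a fixed $m$, and a
budget $n\le N=e^{o(n)}$. The best initial value is $\sigma^2n-O(\sqrt n)$ in
probability, so the PSO reaches no less than $\sigma^2n-O(\sqrt n+\log N)$. By
Cram\'er's moderate deviation theorem, the best of $N$ uniform samples from
$[-\alpha,\alpha]^n$ has value $\sigma^2n-\Theta(\sqrt{n\log N})$. Random search
thus gains more by an unbounded factor.

To prove Theorem~\ref{thm:main}, we need an exponentially small probability of
success that is uniform in time. Positions are not bounded uniformly in time,
and $G_t$ is not constant. We therefore write a position as a bounded vector,
determined by the last few steps, plus an error that is small in mean square.
The error may be huge in a few coordinates. Lemma~\ref{lem:robust} shows that,
by convexity, this cannot help the particle.

\begin{lemma}\label{lem:robust}
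Fix $\eta,\bar v>0$. There is $\varepsilon_0>0$ such that for every $K$ there
is $c>0$ with the following property for large $n$. Let $Z$ have i.i.d.\
centred coordinates, bounded by $K$, of variance $v\le\bar v$. Let the
coordinates of $D$ be independent given a $\sigma$-field $\cG$, and let
$\E(\|D\|^2\mid\cG)\le\varepsilon_0^2n$ on an event $\cE\in\cG$. Then
\[
 \Pr\big[\cE\text{ and }f(Z+D)<\bar f(v)-\eta n\big]\le e^{-cn}.
\]
The vectors $Z$ and $D$ may be dependent.
\end{lemma}

\begin{proof}
Assume $\eta\le1$. Put $B^2=4\kappa(\kappa^2+\kappa\bar v+1)$ and
$\varepsilon_0=\eta/(5B)$. Given $K$, choose $\delta\in(0,1)$ so small that the
bound in Lemma~\ref{lem:conc}(b) with $k=\lceil\delta n\rceil$ is at most
$\eta n$ for large $n$. Let $g=\nabla f(Z)$. By Lemma~\ref{lem:conc}, except
with probability $e^{-\Omega(n)}$,
\[
 |f(Z)-\bar f(v)|\le\eta n/3,\qquad \|g\|_{(k)}^2\le\eta n,\qquad
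 \|g\|^2\le4\kappa f(Z)\le B^2n .
\]

Let $I=\{j:D_j^2>2\varepsilon_0^2/\delta\}$. On $\cE$, the conditional mean of
$|I|$ is at most $\delta n/2$. The sum $\sum_{j\notin I}D_j^2$ has conditional
mean at most $\varepsilon_0^2n$, and its terms are conditionally independent and
lie in $[0,2\varepsilon_0^2/\delta]$. By Hoeffding's inequality,
\[
 |I|\le\delta n\qquad\text{and}\qquad\sum_{j\notin I}D_j^2\le2\varepsilon_0^2n,
\]
except with conditional probability $2e^{-\delta^2n/2}$.

Now apply \eqref{eq:convex}. Use $g_jD_j+D_j^2\ge-g_j^2/4$ for $j\in I$, and the
Cauchy--Schwarz inequality for the other coordinates. This gives
\[
 f(Z+D)\ge f(Z)-\eta n/4-\sqrt2B\varepsilon_0n\ge\bar f(v)-\eta n.\qedhere
\]
\end{proof}

Fix a particle $i$, and let $b=(b_0,\dots,b_{\ell-1})$ be a list of other
particles. Run \eqref{eq:rec} for $\ell$ steps from the initial position and
velocity of $i$, with $P_s=X^{(i)}_0$ and $G_s=X^{(b_s)}_0$. The resulting
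position has i.i.d.\ coordinates, bounded by a constant that depends on $\ell$.
They are centred, since changing the signs of all initial values changes their
sign. Denote their variance by $v(b)\sigma^2$. By Lemma~\ref{lem:stable},
$v(b)\sigma^2\le\bar v$ for a constant $\bar v$ that depends on neither $\ell$
nor $b$. For a constant list, $v(b)=v_\ell$.

Let $\cG_i$ be generated by all initial values and by the random numbers of all
particles other than $i$.

\begin{lemma}\label{lem:window}
Fix $\eta>0$ and $\ell_0\ge1$. There are $\ell\ge\ell_0$, $\zeta\in(0,1]$ and
$c>0$ such that the following holds for large $n$. Let $\tilde X_t$ be the
trajectory of particle $i$ when $P$ is fixed at $X^{(i)}_0$ and the $G_s$ are
replaced by $\cG_i$-measurable vectors $\tilde G_s$. Fix $t\ge1$ and a list $b$
of other particles of length $\ell'=\min\{t,\ell\}$. Let $\cE$ be the event that
\[
 \|\tilde G_s\|\le(\alpha+1)\sqrt n\ \ (0\le s<t),\qquad
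 \|\tilde G_{t-\ell'+s}-X^{(b_s)}_0\|\le\zeta\sqrt n\ \ (0\le s<\ell').
\]
Then $\Pr[\cE\text{ and }f(\tilde X_t)<\bar f(v(b)\sigma^2)-\eta n]\le e^{-cn}$.
\end{lemma}

\begin{proof}
Let $Z$ be the position defined above for the list $b$, computed with the
random numbers that particle $i$ uses in steps $t-\ell',\dots,t-1$. Put
$D=\tilde X_t-Z$. Given $\cG_i$, the coordinates of $D$ are independent.

During these $\ell'$ steps, the difference of the two trajectories obeys
\eqref{eq:rec} with attractors $0$ and $\tilde G_{t-\ell'+s}-X_0^{(b_s)}$. If
$t\le\ell$, its starting state is zero. Otherwise, by Lemma~\ref{lem:stable},
its starting state has conditional $L^2$ norm at most $C\sqrt n$ on $\cE$.
Given $\cG_i$, this state is independent of the random numbers of the last
$\ell$ steps. A second application of Lemma~\ref{lem:stable} gives
\[
 \E(\|D\|^2\mid\cG_i)^{1/2}\le C(\rho^\ell+\zeta)\sqrt n\qquad\text{on }\cE,
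\]
with $C$ independent of $\ell$ and $\zeta$. Choose $\ell$ and $\zeta$ so that
$C(\rho^\ell+\zeta)\le\varepsilon_0$, where $\varepsilon_0$ is given by
Lemma~\ref{lem:robust}. The choice of $\ell$ fixes a bound $K$ on the
coordinates of $Z$, and Lemma~\ref{lem:robust} applies.
\end{proof}

We can now assemble the proof of the main result. The \emph{solo run} of
particle $b$ is the one-particle PSO with the initial values and random numbers
of $b$. Write $B^{(b)}_t$ for its best point at time $t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\sigma^2(\inf_{t\ge1}v_t-1)/3$, and take $\ell,\zeta$ from
Lemma~\ref{lem:window} with $\ell_0=1$. Put $k=\lceil\log(6N^2)\rceil$. For small
$c$ we have $\log n\le k\le n$.

Apply Theorem~\ref{thm:one} and Lemma~\ref{lem:conc}(b) to all $m$ solo runs.
Each $B_t^{(b)}$ is a visited point that is no worse than $X_0^{(b)}$. So,
except with probability $3me^{-k}\le1/(2N)$, for all $b$ and all $t\le N$,
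\begin{equation}\label{eq:solo}
 f(X_0^{(b)})-f(B_t^{(b)})+\tfrac12\|B_t^{(b)}-X_0^{(b)}\|^2\le Ck\log(en/k).
\end{equation}
For diagonal $H$ we have $\|\nabla f(X_0^{(b)})\|_\infty\le2\kappa(\alpha+1)$,
so the right side can be replaced by $Ck$. If $c$ is small enough and $n$ is
large, \eqref{eq:solo} implies $\|B_t^{(b)}-X_0^{(b)}\|\le\zeta\sqrt n$.

For each ordered pair $b\ne i$, let $\tilde X^{(i,b)}_t$ be the trajectory of
Lemma~\ref{lem:window} with $\tilde G_s=B_s^{(b)}$. Apply that lemma, with the
constant list $(b,\dots,b)$, to all pairs and all $1\le t\le N$. Apply
Lemma~\ref{lem:conc}(a) to all initial positions. The total failure probability
is $O(N^3e^{-c'n})$, where $c'>0$ does not depend on $c$. For small $c$ it is at
most $1/(2N)$. If nothing fails, then \eqref{eq:solo} ensures that all the
events $\cE$ occur. Since $\tr H\ge n$, we obtain
\begin{equation}\label{eq:noupdate}
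 f(\tilde X^{(i,b)}_t)\ge\bar f(\sigma^2)+2\eta n>f(X_0^{(i)})
 \qquad(b\ne i,\ 1\le t\le N).
\end{equation}

Now let $b$ be the initially best particle, which is almost surely unique. We
claim that up to time $N$, particle $b$ follows its solo run, $G_t=B^{(b)}_t$,
and every $i\ne b$ has $X^{(i)}_t=\tilde X_t^{(i,b)}$ and $P^{(i)}_t=X^{(i)}_0$.
If this holds up to time $t<N$, then the positions at time $t+1$ are as
claimed, because the attractors and random numbers agree. By
\eqref{eq:noupdate}, no $i\ne b$ updates. Hence $G_{t+1}=B^{(b)}_{t+1}$, which
completes the induction. This proves (a), and \eqref{eq:solo} gives (b) and its
improvement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fht}]
Let $N=\lfloor e^{c_1n}\rfloor$ for a small constant $c_1>0$. By
Lemma~\ref{lem:conc}(a), the first $\min\{m,N\}$ initial positions all have
value at least $(1-\eta/2)\bar f(\sigma^2)$, except with probability
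$e^{-\Omega(n)}$. If $m>N$, these are the first $N$ evaluated points. If
$m\le N$, Theorem~\ref{thm:main} bounds the further gain by
$O(c_1\log(1/c_1)\,n)$, except with probability $1/N$. For small $c_1$, this
gain is at most $\eta\sigma^2n/2\le\eta\bar f(\sigma^2)/2$. Choose $c<c_1$ small
enough.
\end{proof}

\section{The Threshold}\label{sec:threshold}

We now determine when the hypothesis of Theorem~\ref{thm:main} holds for equal
acceleration coefficients.

\begin{theorem}\label{thm:threshold}
Let $\varphi_1=\varphi_2=\varphi$ satisfy \eqref{eq:region}, and let
$\beta=\alpha$. Then $\inf_{t\ge1}v_t>1$ if and only if
$\varphi>\varphi^*(\omega)$.
\end{theorem}

Table~\ref{tab} lists some examples. The limit of $v_t$ follows from the known
stationary variance \cite{JLY,Poli}; see \cite{APT} for a derivation in terms
of $r$. The work lies in the transient, since a single $v_t<1$ would allow
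the particles to update. We show that, after three steps, the second moment
matrix dominates the matrix $\Gamma$, and that this property persists.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Coefficients & $\omega$ & $\varphi$ & $\varphi^*(\omega)$ & $\lim v_t$\\
\midrule
Standard parameters \cite{CK,ES} & 0.7298 & 1.49618 & 1.104 & 2.67\\
Trelea \cite{Trelea} & 0.6 & 1.7 & 1.371 & 2.05\\
Clerc \cite{Clerc} & 0.721 & 1.193 & 1.125 & 1.10\\
Example in \cite{LW} & 0.4 & 1.5 & 1.575 & 0.91\\
\bottomrule
\end{tabular}
\caption{All four settings lie in the convergence region. With $\beta=\alpha$,
Corollary~\ref{cor:fht} applies to the first three.}\label{tab}
\end{table}

\begin{lemma}\label{lem:ineq}
Let $0<\omega<1$ and $\varphi_1=\varphi_2=\varphi>\varphi^*(\omega)$. Put
\[
 x=1-r,\qquad w=1-\frac{ax}\omega,\qquad\lambda=\frac{a^2+\nu}\omega,\qquad
 u=\lambda w+1-w .
\]
Then $w>0$, $u>0$ and $w^2+u^2\ge3/(2(1+\omega)^2)$.
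\end{lemma}

\begin{proof}
We have $x=\varphi/(1+\omega)>3(1-\omega)/(2-\omega)$ and
\[
 w-1=\frac{1+\omega}\omega\,x(x-1),\qquad
 \lambda=\frac{(1+\omega)^2}\omega\Big((x-1)^2+\frac{x^2}6\Big).
\]

If $x<1$, then $\omega>1/2$, so $0<1-w<3/4$. Since $(x-1)^2+x^2/6\ge1/7$, we
have $\lambda\ge4/7$. Thus $u\ge1-3w/7>0$. By the Cauchy--Schwarz inequality,
$w^2+u^2\ge49/58>2/3$, which suffices because $\omega>1/2$.

If $x\ge1$ and $\omega\ge1/4$, then $w^2\ge1>3/(2(1+\omega)^2)$. The inequality
of arithmetic and geometric means gives
$\lambda\ge\frac{2(1+\omega)}{\sqrt6}(w-1)$. As $2(1+\omega)>\sqrt6$ and
$\lambda>0$, we get $\lambda>w-1$. Hence $u\ge\lambda-(w-1)>0$.

If $\omega<1/4$, then $x>9/7$. It follows that $w>2$ and
$\lambda\ge(1+\omega)^2/(6\omega)>1$. So $w^2>4$ and $u=1+(\lambda-1)w>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
In the process that defines $v_t$, put $W_t=X_t-(P+G)/2$. Then
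\[
 W_{t+1}=A_tW_t-\omega W_{t-1}+\varphi(R_t-S_t)(P-G)/2 .
\]
The factor $\varphi(R_t-S_t)$ is centred, has variance $\nu$, and is
uncorrelated with $A_t$. Also, $W_t$ is a linear combination of $P-G$ and $V_0$
with coefficients independent of the initial values, so it is uncorrelated with
$P+G$. Let $\Sigma_t$ be the second moment matrix of $(W_t,W_{t-1})$ divided by
$\sigma^2/2$. Then $\Sigma_{t+1}=\cL\Sigma_t+\nu E$ and
$v_t=(1+(\Sigma_t)_{11})/2$.

Put $\Delta_t=\Sigma_t-\Gamma$, $d_t=(\Delta_t)_{11}$, $x=1-r$ and
$\chi=2\nu-\nu_*$. By \eqref{eq:gamma},
\begin{equation}\label{eq:delta}
 v_t=1+\frac{d_t}2,\qquad\Delta_{t+1}=\cL\Delta_t+\chi E,\qquad
 \Delta_0=\begin{pmatrix}0&x\\x&2\beta^2/\alpha^2\end{pmatrix}.
\end{equation}
Lemma~\ref{lem:stable} gives $d_t\to\chi/(\nu_*-\nu)$. Since $\nu=\varphi^2/6$
and $\nu_*=(1-\omega)\varphi(2-x)$, the number $\chi$ has the sign of
$\varphi-\varphi^*(\omega)$. This proves necessity.

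Let $\chi>0$. If some $\Delta_\tau$ is positive semidefinite, then so are all
later ones, and $d_t\ge\chi$ for all $t>\tau$. For $\omega=0$ we have
$\Delta_1=\chi E$, and we are done. For $\omega>0$, it suffices to show that
$d_1,d_2>0$ and that $\Delta_3$ is positive definite.

In the notation of Lemma~\ref{lem:ineq}, two steps of \eqref{eq:delta} give
\[
 d_1=2\omega^2w+\chi>2\omega^2w>0,\qquad
 d_2=(a^2+\nu)d_1+2a\omega^2x+\chi>2\omega^3u>0 .
\]
Since $\det M=\omega$ and $(\Delta_{t+1})_{22}=d_t$,
\[
 \det\Delta_{t+1}=\omega^2\det\Delta_t+(\nu d_t+\chi)d_t .
\]
Using $\det\Delta_0=-x^2$, $d_0=0$ and $\nu=(1+\omega)^2x^2/6$, we obtain
\[
 \det\Delta_3>-\omega^6x^2+\nu(\omega^2d_1^2+d_2^2)
 >\omega^6x^2\Big(\tfrac23(1+\omega)^2(w^2+u^2)-1\Big)\ge0 .
\]
As $(\Delta_3)_{22}=d_2>0$, the matrix $\Delta_3$ is positive definite.
\end{proof}

Large initial velocities are not essential. By \eqref{eq:delta}, $v_t$ is
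non-decreasing in $\beta$. For the standard parameters and $\beta=\alpha/10$, we
find $d_1\approx0.003$, $d_2\approx0.504$ and $\det\Delta_3\approx0.127$. So
Theorem~\ref{thm:main} applies for all $\beta\ge\alpha/10$. For Trelea's
parameters and $\beta=0$, we find $d_1\approx0.453$ and
$\det\Delta_2\approx0.100$, so it applies for all $\beta\ge0$. For the standard
parameters and $\beta=0$, however, $v_1\approx0.996$, and the hypothesis
narrowly fails.

We next show that the hypothesis is essentially necessary for the conclusion of
Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:early}
Fix $\tau\ge1$. For large $n$, a solo run updates during its first $\tau$ steps
with probability at most $e^{-cn}$.
\end{lemma}

\begin{proof}
Up to the first update, $X_t=X_0+Z^\pi_t$ with the zero pattern $\pi$. For
$t\le\tau$, the coordinates of $Z^\pi_t$ are i.i.d., bounded, centred and
independent of $X_0$. If $Z_t^\pi=0$ almost surely, there is no update at time
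$t$. Otherwise the coordinates of $X_0+Z^\pi_t$ have variance larger than
$\sigma^2$. Apply Lemma~\ref{lem:conc}(a) to this vector and to $X_0$.
\end{proof}

\begin{proposition}\label{prop:converse}
Suppose that $v_\tau<1$, and that $v_t>1$ for $1\le t<\tau$. There is $c>0$ such
that, for large $n$ and $2\le m\le e^{cn}$,
\[
 \Pr\big[f(G_\tau)\le f(G_0)-cn\big]\ge1-e^{-cn}.
\]
For $\varphi_1=\varphi_2=\varphi$ and $\beta=\alpha$, such a $\tau$ exists for
Lebesgue-almost every $(\omega,\varphi)$ with $0<\varphi<\varphi^*(\omega)$.
\end{proposition}

\begin{proof}
Let $\eta=\sigma^2\min_{1\le t\le\tau}|v_t-1|/3$. For each pair $b\ne i$,
consider the trajectory of $i$ with attractors fixed at $X_0^{(i)}$ and
$X_0^{(b)}$. By Lemmas~\ref{lem:conc}(a) and~\ref{lem:early} and a union bound,
two things hold except with probability $e^{-cn}$. At each time $0\le t\le\tau$,
all these trajectories have values within $\eta n$ of $\bar f(v_t\sigma^2)$, and
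no solo run updates up to time $\tau$. By induction, the true run then has no
update before time $\tau$. At time $\tau$, every particle other than the
initially best one has value at most
$\bar f(\sigma^2)-2\eta n\le f(G_0)-\eta n$.

Below the curve, $\lim v_t<1$, so there is a first $\tau\ge1$ with
$v_\tau\le1$. For each $t\ge1$, $v_t-1$ is a polynomial in $(\omega,\varphi)$,
and it is not identically zero by Theorem~\ref{thm:threshold}. The union of the
zero sets of these polynomials is a null set.
\end{proof}

Since $f(G_0)=O(n)$, the gain in Proposition~\ref{prop:converse} is a constant
factor. Thus the time needed to improve $f(G_0)$ by a small constant factor
jumps at the curve from $O(1)$ iterations to $e^{\Omega(n)}$.

\section{Neighbourhood Topologies}\label{sec:topo}

Many implementations place the particles on a fixed undirected graph, such as a
ring. Particle $i$ is then attracted, in place of $G_t$, to the best of the
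points $P^{(b)}_t$ among itself and its neighbours, with ties broken by index.
We keep the notation $G_t$ for the best point overall. Call a particle a
\emph{leader} if it is initially better than all its neighbours.

\begin{theorem}\label{thm:topo}
Let $\varphi_1=\varphi_2=\varphi$. Suppose that $\inf_{t\ge1}v_t>1$ and
\begin{equation}\label{eq:topo}
 \varphi>\frac{36(1-\omega^2)}{23-13\omega}.
\end{equation}
Then Theorem~\ref{thm:main} and Corollary~\ref{cor:fht} hold for every fixed
undirected graph, with (a) replaced by the statement that only leaders update.
The constants do not depend on the graph.
\end{theorem}

Condition \eqref{eq:topo} reads $\varphi>1.246$ for $\omega=0.7298$ and
$\varphi>1.516$ for $\omega=0.6$, after rounding up. It therefore covers the
standard parameters and those of Trelea.

The new difficulty is that small improvements of leaders may make a particle
switch from one neighbour to another. The next lemma shows that no sequence of
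switches helps.

\begin{lemma}\label{lem:switch}
If $\varphi_1=\varphi_2=\varphi$ satisfies \eqref{eq:topo}, then there are
$\ell_0$ and $v^\circ>1$ such that $v(b)\ge v^\circ$ for every list $b$ of length
at least $\ell_0$.
\end{lemma}

\begin{proof}
Consider one coordinate of the process that defines $v(b)$. Let $\bar X_s$ be
the conditional mean of $X_s$ given all initial values, and put
$Y_s=X_s-\bar X_s$. Then $Y_{s+1}=aY_s-\omega Y_{s-1}+\xi_s$, where
\[
 \xi_s=\varphi(R_s-\tfrac12)(P-X_s)+\varphi(S_s-\tfrac12)(G_s-X_s)
\]
has conditional mean zero given the past. Since $\E(P-G_s)^2=2\sigma^2$,
\[
 \E\xi_s^2=\frac\nu2\Big(\E(P-\bar X_s)^2+\E(G_s-\bar X_s)^2+2\E Y_s^2\Big)
 \ge\nu\,\E Y_s^2+\frac{\nu\sigma^2}2 .
\]
The second moment matrices of $(Y_s,Y_{s-1})$ therefore satisfy $\Sigma_0=0$ and
$\Sigma_{s+1}\succeq\cL\Sigma_s+(\nu\sigma^2/2)E$.

Next, $\bar X_s$ is a linear combination of independent centred initial values.
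The coefficient $p_s$ of $P$ obeys $p_{s+1}=ap_s-\omega p_{s-1}+\varphi/2$ with
$p_0=p_{-1}=1$, whatever the list is. Since
$M^s\Gamma(M^s)^T\preceq\cL^s\Gamma\to0$, we have $p_s\to1/2$. By
Lemma~\ref{lem:stable}, for lists of length $\ell\to\infty$,
\[
 v(b)\ge p_\ell^2+\frac\nu2\sum_{s<\ell}(\cL^sE)_{11}
 \longrightarrow\frac14+\frac{\nu}{2(\nu_*-\nu)} .
\]
The limit exceeds $1$ if and only if $5\nu>3\nu_*$, which is \eqref{eq:topo}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:topo}]
We follow the proof of Theorem~\ref{thm:main}, with
$\eta=\sigma^2(\min\{v^\circ,\inf_{t\ge1}v_t\}-1)/3$ and with $\ell_0$ from
Lemma~\ref{lem:switch}. The bound \eqref{eq:solo} on the solo runs is unchanged.
By Lemma~\ref{lem:early}, we may also assume that no solo run updates in its
first $\ell$ steps.

Put $\tilde P^{(b)}_t=B^{(b)}_t$ if $b$ is a leader, and
$\tilde P^{(b)}_t=X^{(b)}_0$ otherwise. For a particle $i$ with at least one
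neighbour, let $\tilde G_t$ be the best $\tilde P_t^{(b)}$ over its neighbours
$b\ne i$. This vector is $\cG_i$-measurable. By \eqref{eq:solo}, it lies within
$\zeta\sqrt n$ of the initial position of the neighbour that attains it. That
neighbour does not change during the first $\ell$ steps.

Apply Lemma~\ref{lem:window} to all these $i$ and all $1\le t\le N$. For
$t\le\ell$ use all constant lists, and for $t>\ell$ use all of the at most
$m^\ell$ lists. The failure probability is $O(N^{\ell+2}e^{-c'n})$, which is
small enough for small $c$. As in \eqref{eq:noupdate}, every trajectory
$\tilde X_t$ is then worse than its initial position at all times $1\le t\le N$.

The initial values of $f$ are almost surely distinct, and no two leaders are
adjacent. So, as long as only leaders have updated, each leader is attracted to
its own best point and follows its solo run. Every other particle has a
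neighbour that was initially better. It is therefore attracted to
$\tilde G_t$, follows $\tilde X_t$, and does not update. Induction on $t$ proves
(a), and \eqref{eq:solo} gives (b). The proof of Corollary~\ref{cor:fht} is
unchanged.
\end{proof}

\section{Conclusions}

Parameters in the mean square convergence region do not make the basic PSO an
efficient optimiser. Above the curve $\varphi=3(1-\omega^2)/(2-\omega)$, which
is where the standard parameters lie, the FHT on \sphere{} is exponential in
the dimension for every swarm size. All particles but one keep their initial
best points, and the remaining particle makes only logarithmic progress. The
condition $\varphi<\varphi^*(\omega)$ is thus a natural additional requirement
when parameters are chosen for high-dimensional problems.

The results have limits. Below the curve we have proved only that the swarm
makes initial progress, and whether it reaches the optimum in polynomial time
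remains open. We have not covered the standard parameters with zero initial
velocities, nor variants with velocity clamping or boundary handling. Finally,
the bounds are asymptotic and we have not estimated their constants. They are
consistent with the success of PSO in moderate dimensions, and it would be
useful to know at which dimension the exponential behaviour sets in.

\begin{thebibliography}{99}

\bibitem{APT} A.-I. Andriciuc, I. Popescu and D.-C. Turturean. Non-Gaussianity
of the stagnation law in particle swarm optimization. arXiv:2607.23381, 2026.

\bibitem{BHK} G. Borghi, H. Huang and D. Kim. Long-time stability and
convergence of particle swarm optimization. arXiv:2607.24696, 2026.

\bibitem{CE} C. W. Cleghorn and A. P. Engelbrecht. Particle swarm stability: a
theoretical extension using the non-stagnate distribution assumption.
\emph{Swarm Intelligence} 12, 2018.

\bibitem{Clerc} M. Clerc. Standard particle swarm optimisation. Technical
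report, HAL, 2012.

\bibitem{CK} M. Clerc and J. Kennedy. The particle swarm: explosion, stability,
and convergence in a multidimensional complex space. \emph{IEEE Trans.
Evolutionary Computation} 6(1), 2002.

\bibitem{ES} R. C. Eberhart and Y. Shi. Comparing inertia weights and
constriction factors in particle swarm optimization. In \emph{Proc. CEC}, 2000.

\bibitem{HW} S. Helwig and R. Wanka. Theoretical analysis of initial particle
swarm behavior. In \emph{Proc. PPSN X}, 2008.

\bibitem{HQR} H. Huang, J. Qiu and K. Riedl. On the global convergence of
particle swarm optimization methods. arXiv:2201.12460, 2022.

\bibitem{Jag} J. J\"agersk\"upper. Algorithmic analysis of a basic evolutionary
algorithm for continuous optimization. \emph{Theoretical Computer Science}
379(3), 2007.

\bibitem{JLY} M. Jiang, Y. P. Luo and S. Y. Yang. Stochastic convergence
analysis and parameter selection of the standard particle swarm optimization
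algorithm. \emph{Information Processing Letters} 102(1), 2007.

\bibitem{KE} J. Kennedy and R. C. Eberhart. Particle swarm optimization. In
\emph{Proc. IEEE International Conference on Neural Networks}, 1995.

\bibitem{LW} P. K. Lehre and C. Witt. Finite first hitting time versus
stochastic convergence in particle swarm optimisation. arXiv:1105.5540, 2011.

\bibitem{MRSW} M. M\"uhlenthaler, A. Ra{\ss}, M. Schmitt and R. Wanka. Exact
Markov chain-based runtime analysis of a discrete particle swarm optimization
algorithm on sorting and OneMax. arXiv:1902.01810, 2019.

\bibitem{OEC} E. T. Oldewage, A. P. Engelbrecht and C. W. Cleghorn. Movement
patterns of a particle swarm in high dimensional spaces. \emph{Information
Sciences} 512, 2020.

\bibitem{Poli} R. Poli. Mean and variance of the sampling distribution of
particle swarm optimizers during stagnation. \emph{IEEE Trans. Evolutionary
Computation} 13(4), 2009.

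\bibitem{RSW} A. Ra{\ss}, M. Schmitt and R. Wanka. Explanation of stagnation at
points that are not local optima in particle swarm optimization by potential
analysis. arXiv:1504.08241, 2015.

\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and
sub-gaussian concentration. \emph{Electronic Communications in Probability} 18,
2013.

\bibitem{SW} M. Schmitt and R. Wanka. Particle swarm optimization almost surely
finds local optima. \emph{Theoretical Computer Science} 561, 2015.

\bibitem{TG} O. Teytaud and S. Gelly. General lower bounds for evolutionary
algorithms. In \emph{Proc. PPSN IX}, 2006.

\bibitem{Trelea} I. C. Trelea. The particle swarm optimization algorithm:
convergence analysis and parameter selection. \emph{Information Processing
Letters} 85(6), 2003.

\bibitem{Witt} C. Witt. Why standard particle swarm optimisers elude a
theoretical runtime analysis. In \emph{Proc. FOGA X}, 2009.

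\end{thebibliography}

\end{document}
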